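# Fault Severity Monitoring using Residual Information: Monotonicity, Characterization, and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A health indicator should not fall when a fault grows. Ramírez, Silva, Tamssaouet, Rojas, and Orchard proposed two indicators for additive noise models: the mutual information between the input and the residual (the residual information value, RIV), and its coordinate-wise version (the residual information feature, RIF). We ask which noise distributions make each indicator monotone in the fault amplitude, for every input distribution and every fault shape. The two answers are very different. The RIV is monotone, in every dimension, whenever the noise density has convex superlevel sets. A symmetric density that decreases along rays is not enough. For the RIF, we give a necessary and sufficient condition on the characteristic function of the noise. It implies that, among noises whose tails are lighter than $e^{-Ax\log x}$ for every $A$, only the Gaussian gives a monotone RIF, and this tail threshold is sharp. Thus, under uniform or contaminated Gaussian noise, amplifying a fault never lowers the RIV but can lower the norm of the RIF. The proofs also give an exact criterion for the less noisy order between additive noise channels on $\mathbb R^q$ with non-vanishing characteristic functions.

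## 1. Introduction

Maintenance planning requires more than an alarm. Once a fault has been detected, the operator needs to know whether it is getting worse. This is usually decided by following a health indicator over time, so an indicator that decreases during degradation reports a recovery that has not happened.

Ramírez et al. [1] showed that, in an additive noise model and up to a constant offset, a fault is present exactly when the residual of the nominal model depends on the input. They measure this dependence by the residual information value (RIV), and they observe in simulations that it grows with the size of the fault. Since mutual information (MI) is hard to estimate in high dimension, they also introduce the residual information feature (RIF), which lists the MI between the residual and each input coordinate. In their turbofan study, the norm of the RIF tracks degradation better than the RIV.

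The theorems of [1] concern detection. They do not say whether either indicator orders faults by severity. For Gaussian noise both do, because a weak fault can be simulated from a strong one by rescaling the residual and adding noise. This construction is unavailable for the uniform noise used in several experiments of [1]. We therefore ask: *for which noises does amplifying a fault never decrease the RIV, and is the answer the same for the RIF?*

### 1.1. Contributions of this Work

- We prove that the RIV is monotone for every unimodal noise in every dimension, with no assumption on the input or the fault shape. For bounded unimodal densities, a finite RIV increases strictly until the fault can be read from the residual without error (Theorem 1).
- We prove a converse for tempered families of noises (Theorem 2), and we show that unimodality cannot be weakened to symmetry and decay along rays (Sec. 7.1).
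- We characterize all noise densities with a monotone RIF (Theorem 3). This class is strictly larger than the self-decomposable class, to which the simulation argument applies (Sec. 7.3).
- We show that the Gaussians are its only light-tailed members, with a sharp tail threshold (Theorem 4).

### 1.2. Related Works

Increasing the amplitude of a signal is equivalent to shrinking the noise. For scalar location experiments, conditions under which this increases Blackwell, Shannon, or Fisher information go back to Stone [2]; see also Lehmann [3]. We claim no novelty for the scalar case of Theorem 1(i).

In higher dimensions, the closest results come from work on the Kneser–Poulsen conjecture. Aishwarya et al. [4, Theorem 2.3] proved the majorization in Theorem 1(i) when the signal and the noise are both log-concave. Aishwarya and Li [5, 6] allow arbitrary signals and more general contractions, with Gaussian noise. For dilations, their divergence computation also works for smooth log-concave noise, but it needs the convexity of $-\log f$. Theorem 1 needs only convex superlevel sets.

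Our proof differentiates once in the amplitude and once in a level parameter. This device is modeled on the treatment of unions of balls by Csikós [7] and by Bezdek and Connelly [8]. Rehder [9] proved the corresponding volume inequality for translates of one convex set. The approximation in Lemma 2 is in the spirit of Kannai [10].

In the terminology of Körner and Marton [11], our two questions ask when a larger gain gives a *more capable* channel and a *less noisy* channel, respectively. Makur and Polyanskiy [12] characterized the less noisy order through the $\chi^2$-divergence, and we use their theorem. Their general criteria quantify over input distributions. For additive noise on finite groups, they also give some necessary and some sufficient conditions. Our criterion on $\mathbb R^q$ is exact and involves no input distribution. It draws on the classical idea of comparing experiments through the variances of unbiased estimators [13].

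### 1.3. Paper Outline

Sec. 2 introduces the noise classes, and Sec. 3 formalizes the problem. Secs. 4 and 5 state the results for the RIV and the RIF, which are discussed in Sec. 6. Sec. 7 analyzes three synthetic systems, and Sec. 8 concludes. The theorems are proved in the appendices.

## 2. Preliminaries

Throughout, $N$ is a random vector in $\mathbb R^q$ with density $f$ and characteristic function $\varphi(\xi)=\mathbb E e^{i\langle\xi,N\rangle}$. Logarithms are natural, MI takes values in $[0,\infty]$, and $|K|$ is the Lebesgue measure of a set $K$.

**Definition 1.** The noise $N$ is *unimodal* if $\{f>a\}$ is convex for every $a>0$. It is *block-unimodal* if it is an invertible linear image of $(N^{(1)},\dots,N^{(k)})$, where the blocks $N^{(l)}$ are independent and unimodal.

Unimodal noises include all log-concave laws, the multivariate Student laws, and all scale mixtures of one centered non-degenerate Gaussian.

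**Definition 2.** The noise $N$ is *self-decomposable* if, for every $c\in(0,1)$, it has the law of $cN+N_c$ for some $N_c$ independent of $N$.

A kernel $\Gamma$ on $\mathbb R^q\times\mathbb R^q$ is *positive semidefinite* if $\sum_{k,l}\alpha_k\bar\alpha_l\Gamma(\xi_k,\xi_l)\ge0$ for all finite families $\xi_k\in\mathbb R^q$ and $\alpha_k\in\mathbb C$.

## 3. Problem Formalization

A *scenario* consists of an input $X=(X_1,\dots,X_p)$, of any dimension and independent of $N$, and a measurable *fault shape* $\Delta:\mathbb R^p\to\mathbb R^q$. At amplitude $t\ge0$, a system with nominal model $\eta$ has output $Y=\eta(X)+t\Delta(X)+N$. Writing $D=\Delta(X)$, its residual is
$$R_t=Y-\eta(X)=tD+N .$$
The population versions of the indicators of [1] are
$$\mathrm{RIV}(t)=I(X;R_t)=I(D;R_t),\qquad \mathrm{RIF}(t)=\big(I(X_j;R_t)\big)_{j=1}^p .$$
Adding constants to $\Delta$ or $N$ changes neither indicator. All our examples can therefore be centered, as is assumed in [1].

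**Definition 3.** The noise $N$ is *RIV-monotone* if $\mathrm{RIV}(t)$ is nondecreasing in $t$ in every scenario. It is *RIF-monotone* if each coordinate of $\mathrm{RIF}(t)$ is nondecreasing in $t$ in every scenario.

**Remark 1.** A self-decomposable noise has both properties. For $c=s/t\in(0,1)$, the pair $(X,R_s)$ has the law of $(X,cR_t+N_c)$ with $N_c$ independent of $(X,N)$, so the data processing inequality applies.

## 4. Monotonicity Results for the Residual Information Value

Let $g_t(y)=\mathbb E f(y-tD)$ be the residual density, and set
$$S_t(\lambda)=\int(g_t(y)-\lambda)_+\,dy,\qquad C(v)=\int f(y)f(y+v)\,dy .$$
The inequality $S_t\le S_s$ on $(0,\infty)$ means that $g_t$ is majorized by $g_s$.

### 4.1. Monotonicity under Unimodal Noise

**Theorem 1.** *Consider any scenario and any amplitudes $0\le s<t$.*

*(i) If $N$ is block-unimodal, then $S_t(\lambda)\le S_s(\lambda)$ for all $\lambda>0$, and $\mathrm{RIV}(s)\le\mathrm{RIV}(t)$.*

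*(ii) If $N$ is unimodal with bounded density, and $D'$ is an independent copy of $D$, then*
$$\mathrm{RIV}(t)\ \ge\ \mathrm{RIV}(s)+\frac{\mathbb E\big[C(s(D-D'))-C(t(D-D'))\big]}{2\|f\|_\infty}. \tag{1}$$
*If also $\mathrm{RIV}(s)<\infty$, then $\mathrm{RIV}(s)=\mathrm{RIV}(t)$ if and only if $D$ is almost surely a function of $R_s$.*

The proof is in Appendix A.

### 4.2. A Converse

For a bounded density $f$, consider the tempered densities $f^\beta/\int f^\beta$ with $\beta\ge1$. They all have the same family of superlevel sets.

**Theorem 2.** *Let $f$ be continuous, vanish at infinity, and have a unique global maximizer. If all its tempered densities are RIV-monotone, then $f$ is nonincreasing along every ray from the maximizer. Consequently, for such a density on $\mathbb R$, all the tempered densities are RIV-monotone if and only if $f$ is unimodal.*

The proof is in Appendix B.

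## 5. Monotonicity Results for the Residual Information Feature

### 5.1. Exact Characterization

When $\varphi$ has no zeros, define for $c>0$
$$\Gamma_c(\xi,\zeta)=\frac{\varphi(c(\xi-\zeta))}{\varphi(c\xi)\,\overline{\varphi(c\zeta)}} .$$

**Theorem 3.** *For any noise density on $\mathbb R^q$, the following are equivalent.*

*(i) $N$ is RIF-monotone.*

*(ii) $\|\mathrm{RIF}(t)\|$ is nondecreasing in $t$ whenever $X$ is uniform on $[0,1]^3$ and $\Delta$ is bounded.*

*(iii) $\varphi$ has no zeros in $\mathbb R^q$, and $\Gamma_1-\Gamma_c$ is positive semidefinite for every $c\in(0,1)$.*

The proof is in Appendix D. It rests on Theorem 5 in Appendix C, which compares two different noises.

### 5.2. Light-Tailed Noise

**Theorem 4.** *Suppose that*
$$\lim_{x\to\infty}\frac{-\log\mathbb P(\|N\|>x)}{x\log x}=\infty. \tag{2}$$
*Then $N$ is RIF-monotone if and only if it is Gaussian. On the other hand, for every $A<\infty$ there is a non-Gaussian RIF-monotone noise for which the lower limit of the ratio in (2) is at least $A$.*

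The proof is in Appendix E. Every bounded or sub-Gaussian noise satisfies (2).

## 6. Discussion of the Results

- **The RIF loses a guarantee that the RIV has.** The table follows from Remark 1 and Theorems 1 and 4.

| Noise | RIV-monotone | RIF-monotone |
|---|---|---|
| Gaussian, Laplace, Cauchy | yes | yes |
| Uniform on a convex body | yes | no |
| $(1-\epsilon)\mathcal N(0,I)+\epsilon\,\mathcal N(0,\sigma^2I)$, with $0<\epsilon<1<\sigma$ | yes | no |
| Density proportional to $\exp(-\lVert y\rVert^\alpha)$, with $\alpha>1$, $\alpha\ne2$ | yes | no |

- **Colored noise is covered.** A finite window of autoregressive noise, started from a fixed state and driven by independent unimodal innovations, is block-unimodal. Theorem 1(i) applies to the whole window when the inputs are exogenous.
- **The channel orders separate.** Under unimodal noise, a larger gain always gives a more capable channel. Under (2), it always gives a less noisy channel only if the noise is Gaussian.
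- **The results concern population values.** A strongly consistent MI estimator eventually reproduces any strict inequality between two such values, so more data cannot remove a decrease of the RIF. We do not claim that a decrease occurs for the particular turbofan faults of [1].

## 7. Analysis on Synthetic Distributions

### 7.1. A Symmetric Star-Shaped Noise with Decreasing RIV

On $\mathbb R^2$, let $\ell_1(y)=y_1$, $\ell_2(y)=y_2$, and $\ell_3(y)=-y_1-y_2$. Let $N$ be uniform on the union of three strips
$$K=\{y\in[-100,100]^2:\ \min_k|\ell_k(y)|\le1\}.$$
Its density is even and nonincreasing along rays. Let $D$ be uniform on the points $d_i=a_i(1,1)$, where $(a_1,a_2,a_3)=(-4,0,5)$, and take $1\le t\le3$.

For $i\ne j$ and all $k$, we have $4\le|\ell_k(td_i-td_j)|\le54$. A point $y$ in two strips of $K+td_i$ satisfies $|\ell_k(y-td_i)|\le2$ for all $k$, so it lies in no other translate. Hence two translates meet in six disjoint parallelograms of area $4$, none of which is cut by the square.

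A point in all three translates lies in one strip of each, and the three directions are distinct. Suppose the strip defined by $\ell_3$ belongs to the translate $i$. The corresponding region has the area of
$$\{u\in[-1,1]^2:\ |u_1+u_2+t(1-3a_i)|\le1\}.$$
This area is $(3-t)^2/2$ if $a_i=0$, and zero otherwise. The other two directions can be assigned in two ways. So the areas covered exactly three times and exactly twice are $A_3=(3-t)^2$ and $A_2=72-3A_3$. Therefore
$$\mathrm{RIV}(t)=\log3-\frac{2A_2\log2+3A_3\log3}{3|K|}=\log3-\frac{48\log2}{|K|}+\frac{(3-t)^2}{|K|}\log\frac43 ,$$
which is strictly decreasing on $[1,3]$.

### 7.2. Collapse of the RIF under Uniform Noise

Let $N$ be uniform on $[0,1]$ and $X$ uniform on $[0,1]^3$. For an integer $m\ge1$, set
$$B=1_{\{X_1>1/2\}},\qquad W=(X_2+X_3)\bmod1,\qquad D=\lfloor mW\rfloor+B/2 .$$
Each of $X_2$ and $X_3$ is independent of $(X_1,W)$, so $\|\mathrm{RIF}(t)\|=I(B;R_t)$.

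At $t=2/3$, the parity of $\lfloor3R_t\rfloor$ is the bit $B$, flipped independently with probability $1/3$. At $t=1$, the residual given $B$ is uniform on $[B/2,\,m+B/2]$. Thus
$$\|\mathrm{RIF}(2/3)\|\ge\tfrac53\log2-\log3>0.056,\qquad \|\mathrm{RIF}(1)\|=\frac{\log2}{2m}.$$
A 50% increase of the fault can therefore divide the norm of the RIF by an arbitrarily large factor.

### 7.3. A RIF-Monotone Noise that is not Self-Decomposable

Let $N$ be a standard Laplace variable plus an independent compound Poisson variable with Lévy density $\epsilon y^{-1}1_{[2,3]}(y)$, where $\epsilon=1/100$. The Lévy density of $N$ is $k(y)/|y|$, with $k(y)=e^{-|y|}+\epsilon1_{[2,3]}(y)$. Self-decomposability requires $k$ to be nonincreasing on $(0,\infty)$ [16, Corollary 15.11], and this fails.

The function $\varphi$ has no zeros, and direct differentiation gives
$$\frac{\xi\varphi'(\xi)}{\varphi(\xi)}=\int(e^{i\xi y}-1)\,\kappa(dy),\qquad \kappa=e^{-|y|}dy+\epsilon(\delta_3-\delta_2).$$
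Hence $c\,\partial_c\Gamma_c(\xi,\zeta)=\Gamma_c(\xi,\zeta)\int(e^{ic\xi y}-1)(e^{-ic\zeta y}-1)\,\kappa(dy)$. Put $u(x)=\sum_j\alpha_je^{ic\xi_jx}/\varphi(c\xi_j)$ and $Q(y)=\mathbb E|u(N+y)-u(N)|^2$. Then
$$c\,\partial_c\sum_{j,l}\alpha_j\bar\alpha_l\Gamma_c(\xi_j,\xi_l)=\int Q(y)e^{-|y|}dy+\epsilon Q(3)-\epsilon Q(2). \tag{3}$$

The Laplace component gives $f(x-y)\le e^{|y|}f(x)$. By the triangle inequality, $Q(2)\le2Q(y)+2e^2Q(2-y)$ for $0\le y\le2$. Averaging over $y$ yields
$$Q(2)\le(1+e^2)\int_0^2Q(y)\,dy\le e^2(1+e^2)\int_0^2Q(y)e^{-y}dy .$$
Since $e^2(1+e^2)<100$, the expression (3) is nonnegative. Integrating in $c$ and applying Theorem 3 shows that $N$ is RIF-monotone.

## 8. Summary and Future Perspectives

Unimodal noise guarantees that the RIV never decreases as a fault is amplified. The same guarantee for the RIF is equivalent to a kernel inequality, which every non-Gaussian noise satisfying (2) violates.

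We have not characterized RIV-monotonicity for a single density, since Theorem 2 concerns a tempered family. We also do not know whether every scalar RIF-monotone noise is unimodal.

## Appendix A. Proof of Theorem 1 — Monotonicity of the RIV

Call $F\circ V$ a *regular profile* if the following hold:

- $V:\mathbb R^q\to\mathbb R$ is smooth, convex, and tends to $+\infty$ at infinity.
- $F:\mathbb R\to[0,\infty)$ is smooth, nonincreasing, and vanishes on a right half-line.

**Lemma 1.** *Let $F\circ V$ be a regular profile, and let $\Phi$ be smooth and convex with $\Phi(0)=0$. For finitely many weights $p_i>0$ and points $d_i\in\mathbb R^q$, the integral*
$$\int\Phi\Big(\sum_ip_iF(V(y-td_i))\Big)dy$$
*is nonincreasing in $t\ge0$.*

**Proof.** Introduce a level parameter $r\ge0$. Write $V_i=V(y-td_i)$ and $v_i=\nabla V(y-td_i)$, and set
$$g=\sum_ip_iF(V_i+r),\qquad J=\sum_ip_iF(V_i+r)\,d_i,\qquad w_i=-p_iF'(V_i+r)\ge0 .$$
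For $(r,t)$ in a bounded set, $g$, $J$, and the $w_i$ have a common compact support in $y$. We have
$$\partial_rg=-\sum_iw_i,\qquad \nabla g=-\sum_iw_iv_i,\qquad \partial_rJ=-\sum_iw_id_i,\qquad \partial_tg=-\operatorname{div}J=\sum_iw_i\langle d_i,v_i\rangle .$$
Let $E(r,t)=\int\Phi(g)\,dy$, so that $\partial_tE=-\int\Phi'(g)\operatorname{div}J\,dy$. Differentiating in $r$ and integrating by parts gives
$$\begin{aligned}
\partial_r\partial_tE&=\int\Phi''(g)\big[\langle\nabla g,\partial_rJ\rangle-\partial_rg\,\operatorname{div}J\big]dy\\
&=-\int\Phi''(g)\sum_{i<j}w_iw_j\langle d_i-d_j,\,v_i-v_j\rangle\,dy .
\end{aligned}$$
The gradient of a convex function is monotone, so $\langle-t(d_i-d_j),v_i-v_j\rangle\ge0$. Hence $\partial_r\partial_tE\ge0$ for $t>0$.

Since $V$ is bounded below, $g$ vanishes identically for large $r$, and there $\partial_tE=0$. It follows that $\partial_tE(0,t)\le0$. ∎

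**Lemma 2.** *Every unimodal density is an $L^1$ limit of regular profiles.*

**Proof.** A convex set of finite positive volume is bounded, and its boundary is null. By the layer-cake formula, it suffices to approximate $\sum_{k=1}^m\beta_k1_{K_k}$, where $\beta_k>0$ and $K_1\subseteq\dots\subseteq K_m$ are convex bodies.

For large $\Lambda$, put $V_0=\sum_k\Lambda^{2k}\operatorname{dist}(\cdot,K_k)$. This function is convex and Lipschitz. A narrow symmetric mollifier gives a smooth convex $V$ with $V_0\le V\le V_0+1$. Let $H$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
$$F(v)=\sum_k\beta_kH(v/\Lambda^{2k-1}).$$
On $K_k$ we have $V\le m\operatorname{diam}(K_m)\Lambda^{2k-2}+1\le\Lambda^{2k-1}$. At distance at least $2/\Lambda$ from $K_k$ we have $V\ge2\Lambda^{2k-1}$. Thus $H(V/\Lambda^{2k-1})\to1_{K_k}$ in $L^1$ as $\Lambda\to\infty$. ∎

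**Proof of Theorem 1(i).** We first claim that, for a unimodal $f$, a finite measure $\mu$, and $\lambda>0$,
$$t\mapsto\int\Big(\int f(y-tx)\,\mu(dx)-\lambda\Big)_+dy\quad\text{is nonincreasing.} \tag{4}$$
For regular profiles and finitely supported $\mu$, this follows from Lemma 1 by mollifying $(u-\lambda)_+$. The functional $g\mapsto\int(g-\lambda)_+$ is $1$-Lipschitz on $L^1$, so Lemma 2 extends the claim to unimodal $f$.

For general $\mu$, take measurable maps $\pi_n$ of finite range with $\pi_n(x)\to x$. Continuity of translations in $L^1$ and dominated convergence give
$$\int\|f(\cdot-t\pi_n(x))-f(\cdot-tx)\|_1\,\mu(dx)\to0 .$$
This proves (4).

Now let $N$ be block-unimodal. After a linear change of coordinates, $f(y)=\prod_lf_l(y^{(l)})$. Give each block its own amplitude $t_l$. For almost every $y'=(y^{(2)},\dots,y^{(k)})$, the residual density equals $\int f_1(y^{(1)}-t_1x)\,\mu_{y'}(dx)$, where
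$$\mu_{y'}(B)=\mathbb E\Big[1_B(D^{(1)})\prod_{l\ge2}f_l(y^{(l)}-t_lD^{(l)})\Big]$$
is a finite measure that does not depend on $t_1$. Apply (4) and integrate over $y'$. Raising the amplitudes from $s$ to $t$ one block at a time gives $S_t\le S_s$.

To pass to the MI, we use the following identity for $u\ge0$ and $g>0$:
$$u\log\frac ug-u+g=\int_0^\infty\big[(u-\lambda)_+-(g-\lambda)_+-1_{\{g>\lambda\}}(u-g)\big]\frac{d\lambda}\lambda .$$
The integrand is nonnegative. Substitute $u=f(y-tD)$ and $g=g_t(y)$, noting that $u=0$ almost surely wherever $g_t(y)=0$. The expectation over $D$ removes the last term in the bracket. Integrating over $y$ and using Tonelli's theorem, we obtain
$$\mathrm{RIV}(t)=\int_0^\infty\big[S_0(\lambda)-S_t(\lambda)\big]\frac{d\lambda}\lambda . \tag{5}$$
This holds in $[0,\infty]$ and proves (i). ∎

**Proof of Theorem 1(ii).** The function $S_s-S_t$ is nonnegative and vanishes for $\lambda\ge\|f\|_\infty$. Moreover,
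$$\int_0^\infty S_t(\lambda)\,d\lambda=\tfrac12\|g_t\|_2^2=\tfrac12\,\mathbb E\,C(t(D-D')) .$$
Hence (5) implies (1).

We next show that, for $v\ne0$,
$$C(sv)\ge C(tv),\quad\text{with strict inequality if }C(sv)>0. \tag{6}$$
For $z\in v^\perp$ and $a>0$, let $L_{z,a}=\{r\in\mathbb R:f(z+rv)>a\}$. For almost every $z$, these are nested intervals of finite length. By the layer-cake formula,
$$C(\tau v)=\|v\|\int_{v^\perp}\int_0^\infty\!\!\int_0^\infty\omega_{z,a,b}(\tau)\,da\,db\,dz,\qquad \omega_{z,a,b}(\tau)=|L_{z,a}\cap(L_{z,b}-\tau)| .$$
For nested intervals of lengths $l\le l'$, the overlap $\omega$ is nonincreasing on $[0,\infty)$ and satisfies $(l-\tau)_+\le\omega(\tau)\le(l'-\tau)_+$. This gives the weak inequality in (6). It also gives $\omega(s)>\omega(t)$ whenever $l>s$ and $l'-l<t-s$.

Suppose that $C(sv)>0$. For a set of $z$ of positive measure, we then have $|L_{z,a}|>s$ for all small $a$. Near a continuity point of the monotone function $a\mapsto|L_{z,a}|$ in that range, all pairs $(a,b)$ meet both conditions. This proves (6).

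If $\mathrm{RIV}(s)=\mathrm{RIV}(t)<\infty$, then (1) and (6) show that, almost surely, either $D=D'$ or $C(s(D-D'))=0$. Consider two conditionally independent draws from the law of $D$ given $R_s$. Their joint density with respect to $P_D\otimes P_D$ is
$$(x,x')\mapsto\int_{\{g_s>0\}}\frac{f(y-sx)f(y-sx')}{g_s(y)}\,dy,$$
which vanishes when $C(s(x-x'))=0$. The two draws therefore coincide almost surely, so $D$ is a function of $R_s$. Conversely, if $D$ is a function of $R_s$, then $\mathrm{RIV}(s)=I(D;D)\ge\mathrm{RIV}(t)$. ∎

## Appendix B. Proof of Theorem 2 — The Converse

Place the maximizer at the origin. Fix $c\in(0,1)$ and $x\ne0$ with $f(x)>0$, and put $\gamma=f(x)/f(0)$. For the noise tempered with exponent $\beta$, let $D$ take the values $0$ and $-x$ with probabilities in the ratio $\gamma^\beta:1$. Up to a positive factor independent of $t$, the conditional entropy $H(D\mid R_t)$ equals
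$$h_\beta(t)=\int\ell\big((\gamma f(y))^\beta,\ f(y+tx)^\beta\big)\,dy,$$
where $\ell(a,b)=a\log(1+b/a)+b\log(1+a/b)$, and $\ell=0$ if $ab=0$.

For each $\epsilon\in(0,1)$ there is a constant $k_\epsilon$ such that
$$a\log2\le\ell(a,b)\le k_\epsilon\,a^{1-\epsilon}b^\epsilon\qquad(0\le a\le b).$$
The $L^\beta$ norm of a bounded integrable function tends to its $L^\infty$ norm. Letting $\beta\to\infty$ and then $\epsilon\to0$ gives
$$h_\beta(t)^{1/\beta}\to\rho(t):=\max_y\min\{\gamma f(y),\,f(y+tx)\}.$$
RIV-monotonicity gives $h_\beta(c)\ge h_\beta(1)$, so $\rho(c)\ge\rho(1)\ge f(x)$.

At a point $y$ attaining $\rho(c)$, we have $\gamma f(y)\ge f(x)=\gamma f(0)$, which forces $y=0$. Hence $f(cx)\ge f(x)$. On $\mathbb R$ this is unimodality, and the reverse implication is Theorem 1. ∎

## Appendix C. Generalized Criterion for Two Additive Noises

A *trigonometric polynomial* is a finite linear combination of the functions $e_\xi(y)=e^{i\langle\xi,y\rangle}$, with $\xi\in\mathbb R^q$. Put $B_L=[-L,L]^q$. Every almost periodic function $w$ has a mean $\mathsf M[w]=\lim_{L\to\infty}|B_L|^{-1}\int_{B_L}w$. We use the standard fact that a nonnegative almost periodic function with mean zero vanishes identically.

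We also use [12, Theorem 1]. For Markov kernels $W_0,W_1$ on a common input space, the inequality $\mathrm{KL}(PW_0\|QW_0)\le\mathrm{KL}(PW_1\|QW_1)$ holds for all input laws $P,Q$ if and only if the same is true for the $\chi^2$-divergence.

**Theorem 5.** *Let $N_0,N_1$ have densities $f_0,f_1$ on $\mathbb R^q$ and characteristic functions $\varphi_0,\varphi_1$. If $\varphi_1$ has no zeros, the following are equivalent.*

*(a) $I(U;\Theta+N_0)\le I(U;\Theta+N_1)$ for every pair $(U,\Theta)$ independent of the noises.*

*(b) The same inequality holds whenever $U$ is a fair bit and $\Theta$ is bounded.*

*(c) For all real trigonometric polynomials $a,b$ with $\inf b>0$,*
$$\mathsf M\Big[\frac{(f_0*a)^2}{f_0*b}\Big]\le\mathsf M\Big[\frac{(f_1*a)^2}{f_1*b}\Big].$$

*(d) $\mathbb E|Tu(N_1)|^2\le\mathbb E|u(N_0)|^2$ for every trigonometric polynomial $u$, where $T$ is the linear map given by $Te_\xi=\frac{\varphi_0(\xi)}{\varphi_1(\xi)}e_\xi$.*

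*The implications (a)⇒(b)⇒(c) hold even if $\varphi_1$ has zeros.*

**Proof.** The implication (a)⇒(b) is immediate.

*(b)⇒(c).* Let $a_L=a1_{B_L}$, $b_L=b1_{B_L}$, and $m=\int a_L/\int b_L$. Given $U=\pm1$, let $\Theta$ have density
$$\frac{b_L\pm\epsilon(a_L-mb_L)}{\int b_L}.$$
This is a density for small $\epsilon$, because $|a|\le kb$ for some constant $k$. The same bound justifies the Taylor expansion
$$I(U;\Theta+N_i)=\frac{\epsilon^2}2\Big[\frac1{\int b_L}\int\frac{(f_i*a_L)^2}{f_i*b_L}-m^2\Big]+O(\epsilon^4),$$
with $0/0=0$. Thus (b) gives
$$\int\frac{(f_0*a_L)^2}{f_0*b_L}\le\int\frac{(f_1*a_L)^2}{f_1*b_L}. \tag{7}$$
By dominated convergence,
$$\|f_i*a_L-(f_i*a)1_{B_L}\|_1\le\|a\|_\infty\,\mathbb E|B_L\triangle(B_L+N_i)|=o(|B_L|),$$
and likewise for $b$. The function $(x,y)\mapsto x^2/y$ is Lipschitz on the cone $|x|\le ky$. Dividing (7) by $|B_L|$ and letting $L\to\infty$ gives (c).

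*(c)⇒(d).* Define $P_iu(\theta)=\mathbb Eu(\theta+N_i)$. Checking on exponentials shows that
$$P_1T=P_0,\qquad \mathsf M[u\,(f_i*a)]=\mathsf M[a\,P_iu].$$
The map $T$ commutes with complex conjugation, so we may take $u$ real. Put $v=Tu$, and fix $b$ as in (c). Since $\varphi_1$ has no zeros, there is a real trigonometric polynomial $a$ with $f_1*a=v\,(f_1*b)$.

Set $\mathcal E=\mathsf M[v^2(f_1*b)]$, which is the right side of (c) for this $a$. The Cauchy–Schwarz inequality and (c) give
$$\mathcal E=\mathsf M[v\,(f_1*a)]=\mathsf M[u\,(f_0*a)]\le\mathsf M[u^2(f_0*b)]^{1/2}\,\mathcal E^{1/2}.$$
Hence $\mathsf M[bw]\ge0$ for every admissible $b$, where $w=P_0(u^2)-P_1(v^2)$ is a real trigonometric polynomial.

Take $b=\pi_n(w)$, where the polynomials $\pi_n$ are strictly positive on $[-\|w\|_\infty,\|w\|_\infty]$ and converge uniformly there to $x_-=\max(-x,0)$. In the limit, $\mathsf M[w_-^2]\le0$, so $w\ge0$ everywhere. The inequality $w(0)\ge0$ is (d).

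*(d)⇒(a).* The map $T$ commutes with translations. For real $u$ we therefore have, at every point,
$$P_1(Tu)=P_0u,\qquad P_1\big((Tu)^2\big)\le P_0(u^2). \tag{8}$$
For probability measures $\nu,\nu'$ on $\mathbb R^q$,
$$1+\chi^2(\nu\|\nu')=\sup_u\Big\{2\int u\,d\nu-\int u^2\,d\nu'\Big\}$$
over bounded measurable $u$. The supremum may be restricted to real trigonometric polynomials, since these are dense in $L^2(\nu+\nu')$ by uniqueness of Fourier transforms.

By (8), it follows that $\chi^2(P*f_0\|Q*f_0)\le\chi^2(P*f_1\|Q*f_1)$ for all $P,Q$. By [12, Theorem 1], the same holds for the Kullback–Leibler divergence. Taking $P=P_{\Theta|U}$ and $Q=P_\Theta$, and averaging over $U$, gives (a). ∎

## Appendix D. Proof of Theorem 3 — Characterization for the RIF

For $c\in(0,1)$, we apply Theorem 5 with $N_0=N$ and $N_1=cN$, and we write $f_c$ for the density of $cN$. If $\varphi$ has no zeros, every trigonometric polynomial can be written as $u=\sum_k\alpha_ke_{\xi_k}/\varphi(\xi_k)$. Then
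$$\mathbb E|u(N)|^2-\mathbb E|Tu(cN)|^2=\sum_{k,l}\alpha_k\bar\alpha_l\,(\Gamma_1-\Gamma_c)(\xi_k,\xi_l). \tag{9}$$

*(iii)⇒(i).* Let $0<s<t$ and $c=s/t$. By (9), condition (d) holds, and hence so does (a). Therefore
$$I(X_j;R_s)=I(X_j;sD+N)\le I(X_j;sD+cN)=I(X_j;R_t).$$
The case $s=0$ is trivial.

*(i)⇒(ii).* This holds because the coordinates of the RIF are nonnegative.

*(ii)⇒(iii).* Any pair in condition (b) can be realized as
$$U=\operatorname{sign}(X_1-\tfrac12),\qquad \Theta=G(U,W),\qquad W=(X_2+X_3)\bmod1,$$
with $G$ bounded and measurable. Take $D=\Theta$. Each of $X_2$ and $X_3$ is independent of $(X_1,W)$, so $\|\mathrm{RIF}(t)\|=I(U;t\Theta+N)$. Comparing $t=1$ with $t=1/c$ gives (b). Hence condition (c) holds for every $c\in(0,1)$. By Theorem 5 and (9), it remains to show that $\varphi$ has no zeros.

Suppose that it has one, and let $2h$ be a zero of smallest norm. Then $h\ne0$, and $\varphi(h)$ and $\varphi(2ch)$ are nonzero. Write $\vartheta=\langle h,y\rangle$. Choose a real trigonometric polynomial $a_1$, with frequencies $\pm h$, such that $f*a_1=\cos\vartheta$. Put $b=1+\rho a_1$, with $\rho>0$ small.

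Given $\tau\in\mathbb R$ and $c\in(0,1)$, choose a real $a_2$, with frequencies $\pm2h$, such that $f_c*a_2=\tau\cos2\vartheta$. Then $f*a_2=0$. Apply condition (c) to $a=a_1+a_2$, and let $c\uparrow1$ with $\tau$ fixed. Since $f_c*a_1\to\cos\vartheta$ uniformly, we obtain
$$\mathsf M\Big[\frac{\cos^2\vartheta}{1+\rho\cos\vartheta}\Big]\le\mathsf M\Big[\frac{(\cos\vartheta+\tau\cos2\vartheta)^2}{1+\rho\cos\vartheta}\Big]\qquad\text{for all }\tau\in\mathbb R .$$
The term linear in $\tau$ must therefore vanish. However,
$$\mathsf M\Big[\frac{\cos\vartheta\cos2\vartheta}{1+\rho\cos\vartheta}\Big]=-\frac\rho4+O(\rho^2),$$
which is nonzero for small $\rho$. This contradiction completes the proof. ∎

## Appendix E. Proof of Theorem 4 — Light-Tailed Noise

We use Ostrovskii's extension of the Marcinkiewicz theorem [14]; see also [15]. It states that a law on $\mathbb R$ is Gaussian, possibly degenerate, if its characteristic function $\psi$ is entire, has no complex zeros, and satisfies $\log^+\log\max_{|z|=r}|\psi(z)|=o(r)$.

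Gaussian noise is RIF-monotone by Remark 1. Conversely, let $N$ be RIF-monotone and satisfy (2). Fix a unit vector $e$, and let $\psi$ be the characteristic function of $Z=\langle e,N\rangle$.

By (2), the quantity $k_A=\mathbb E\exp(A|Z|\log|Z|)$ is finite for every $A>0$. Since $rx-Ax\log x\le Ae^{r/A-1}$ for $x\ge0$,
$$\mathbb Ee^{r|Z|}\le k_A\exp\big(Ae^{r/A-1}\big).$$
Thus $\psi$ is entire. As $A$ is arbitrary, it also satisfies the growth condition.

Fix $c\in(0,1)$. By Theorem 3 and (9), the assignment
$$e^{i\xi Z}\mapsto\frac{\psi(\xi)}{\psi(c\xi)}\,e^{ic\xi Z}\qquad(\xi\in\mathbb R)$$
extends to a linear contraction $\mathcal T_c$ on the square-integrable functions of $Z$. The map $z\mapsto e^{izZ}$ is entire with values in this space. By the identity theorem,
$$\psi(cz)\,\mathcal T_c\,e^{izZ}=\psi(z)\,e^{iczZ}\qquad\text{for all }z\in\mathbb C .$$
If $\psi(z_0)=0$, then $z_0\ne0$, and this identity gives $\psi(z_0/c)=0$ for every $c\in(0,1)$. That is impossible, because the zeros of $\psi$ are isolated. By Ostrovskii's theorem, $Z$ is Gaussian. Since $e$ was arbitrary, $N$ is Gaussian.

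For sharpness, let $Z$ have the Dickman law, defined by $\log\mathbb Ee^{zZ}=\int_0^1(e^{zy}-1)\,dy/y$. It is self-decomposable, because
$$\log\mathbb Ee^{zZ}-\log\mathbb Ee^{czZ}=\int_c^1(e^{zy}-1)\frac{dy}y$$
is a compound Poisson exponent. Let $G$ be an independent standard Gaussian, and put $N=G+Z/A$. This noise has a density, is not Gaussian, and is RIF-monotone by Remark 1.

For $r>0$ we have $\log\mathbb Ee^{\pm rN}\le r^2/2+e^{r/A}$. Chernoff's bound with $r=A\log x$ gives
$$\mathbb P(|N|>x)\le2\exp\big(-Ax\log x+x+\tfrac12A^2\log^2x\big),$$
so the lower limit of the ratio in (2) is at least $A$. ∎
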